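# What a high-dimensional sample covariance matrix reveals about the latent scales of a Gaussian scale mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the sample covariance matrix of a Gaussian scale mixture reveals about the unobserved scales of the observations. The dimension is proportional to the sample size $n$, and the shape matrix and the mixing distribution are known. For a finite mixture, we give a necessary and sufficient condition for exact recovery of the component sizes. When it fails, their posterior distribution converges to an explicit discrete Gaussian law. For a mixing distribution on $[a,b]\subset(0,\infty)$ with density bounded away from zero, the mutual information between the matrix and the scales is asymptotic to $(\log n)^2/(8\log R)$, where $R$ is a conformal invariant. Both results rest on a finite-sample variance inequality for arbitrary functions of the matrix. This inequality also extends the likelihood ratio expansion for subcritical spikes to a class of nonspherical Gaussian null hypotheses.

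*AMS 2020 subject classifications:* primary 62H12; secondary 60B20, 62B15

*Keywords:* Covariance matrix; Exact recovery; Gaussian scale mixture; Linear spectral statistic; Mutual information

## 1. Introduction

The linear spectral statistics (LSSs) $\operatorname{tr}f(\mathbf B_n)$ of a sample covariance matrix $\mathbf B_n$ have fluctuations of order one under the independent components model [3]. The same holds for elliptical populations with a concentrated radius [8]. Mixtures behave differently. Consider the Gaussian scale mixture

$$\mathbf x_j=\sqrt{t_j}\,\boldsymbol\Sigma^{1/2}\mathbf z_j,\qquad \mathbf B_n=\frac1n\sum_{j=1}^n\mathbf x_j\mathbf x_j^\top, \tag{1}$$

where $\mathbf z_j\sim N_p(\mathbf 0,\mathbf I)$, the scales $t_j$ have distribution $\tilde H$, all these variables are independent, and $p/n\to c\in(0,\infty)$. Li and Yao [11] found fluctuations of order $\sqrt n$ for spherical mixtures, and Zhang, Hu and Li [16] extended this to elliptical populations with general shape. The leading term is a functional of the unobserved measure

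$$\tilde H_n=\frac1n\sum_{j=1}^n\delta_{t_j},$$

and the remainder has order one.

In [16], the fluctuation of $\tilde H_n$ is the sampling error in an estimate of $\tilde H$. We treat it as the signal and ask how much of $\tilde H_n$ can be read from $\mathbf B_n$. For a finite mixture, the remainder has the same order as the effect of moving one observation to another component. The matrix might therefore determine the component sizes exactly, although it carries no labels. A central limit theorem (CLT) cannot settle this question, since it says nothing about functions of $\mathbf B_n$ other than LSSs.

The closest earlier results concern deterministic population spectra. Bai and Silverstein [2] showed that a gap in the limiting spectrum separates the eigenvalues exactly, which yields a count. Onatski, Moreira and Hallin [13,14] obtained the likelihood ratio of the eigenvalues for subcritical spikes under a spherical null hypothesis; see also [4]. For nonspherical null hypotheses, Dobriban [7] found the best test based on an LSS. To our knowledge, it was not known whether other functions of the eigenvalues can do better. The likelihood ratio is then a quotient of two spherical integrals of full rank, to which the finite-rank asymptotics of [13,14] do not apply.

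In this paper, we answer the question when $\boldsymbol\Sigma$ and $\tilde H$ are known. For finite mixtures, we find the limiting posterior distribution of the component sizes and the optimal probability of recovering them. For mixing densities bounded below on a compact interval of $(0,\infty)$, we find the mutual information with its leading constant. The proofs avoid spherical integrals. We show that certain Hermite coefficients of any function of $\mathbf B_n$ are divided differences of the gradient of its mean. Bessel's inequality then forces this gradient to extend holomorphically, up to a negligible error, to an explicit planar domain.

Section 2 states the results, and Section 3 gives two applications. The proofs are in Section 4, with supporting lemmas in the Appendix.

## 2. Information about the scales in the sample covariance matrix

### 2.1. Preliminary

Since $\boldsymbol\Sigma$ is known and positive definite, we replace $\mathbf B_n$ by $\boldsymbol\Sigma^{-1/2}\mathbf B_n\boldsymbol\Sigma^{-1/2}$ and take $\boldsymbol\Sigma=\mathbf I$. Let $P_{\mathbf t}$ be the law of $\mathbf B_n$ given $\mathbf t=(t_1,\dots,t_n)$. It depends only on $\tilde H_n$. It is also orthogonally invariant, so the eigenvalues are sufficient. Put

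$$d\nu(x)=c^{-1}x^2\,d\tilde H(x),\qquad q(w)=\int\frac{d\nu(x)}{|w-x|^2},\qquad \Omega=\{w\in\mathbb C:q(w)>1\}.$$

The set $\Omega$ is open, bounded and symmetric about the real axis. It is familiar from the analysis of limiting spectra [6,15].

A *move* is a signed measure $h=\sum_{i=1}^r(\delta_{y_i'}-\delta_{y_i})$ such that each segment joining $y_i$ to $y_i'$ lies in $\Omega\cap(0,\infty)$. Let $\mathcal D$ be the completion of $C_c^\infty(\mathbb C^+)$ under the norm $\|v\|_{\mathcal D}^2=(2/\pi)\int|\nabla v|^2$. The *energy* of a move is

$$J(h)=\frac1{2\pi}\min\left\{\int_{\mathbb C^+}|\nabla v|^2:\ v\in\mathcal D,\ \ v(w)=\int\arg(w-x)\,dh(x)\ \text{ on }\mathbb C^+\setminus\overline\Omega\right\}. \tag{2}$$

Under Assumption A2 below, $J$ is a finite, positive definite quadratic form (Lemma 3).

### 2.2. Main results

We use the following assumptions.

- **A1** $c_n=p/n\to c\in(0,\infty)$ as $n\to\infty$.
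- **A2** The support of $\tilde H$ is a compact subset of $\Omega\cap(0,\infty)$.
- **A3** The scales are deterministic and lie in a fixed compact set $\mathcal K\subset\Omega\cap(0,\infty)$, and $\tilde H_n\to\tilde H$ weakly.

Assumption A2 holds for the mixing distributions in Theorems 2 and 3, because $q=\infty$ on their supports. Under A2, an i.i.d. sequence of scales satisfies A3 almost surely.

**Theorem 1.** *Suppose that A1–A3 hold. Let $h=\sum_{i=1}^r(\delta_{y_i'}-\delta_{y_i})$ be a fixed move such that $r$ coordinates of $\mathbf t$ equal $y_1,\dots,y_r$. Let $\mathbf t^h$ be obtained by replacing them with $y_1',\dots,y_r'$. Under $P_{\mathbf t}$, jointly for finitely many such moves,*

$$\log\frac{dP_{\mathbf t^h}}{dP_{\mathbf t}}\xrightarrow{D}\Delta(h)-\frac12J(h),$$

*where $\Delta$ is a centered Gaussian process, linear in $h$, with variance $J(h)$. Moreover, for each $\varepsilon>0$ there is a polynomial $f$ such that*

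$$\limsup_{n\to\infty}P_{\mathbf t}\left(\left|\log\frac{dP_{\mathbf t^h}}{dP_{\mathbf t}}-\operatorname{tr}f(\mathbf B_n)+\mathbb E_{\mathbf t}\operatorname{tr}f(\mathbf B_n)+\frac12J(h)\right|>\varepsilon\right)\le\varepsilon.$$

Next let the scales be i.i.d. from $\tilde H=\sum_{i=1}^k\alpha_i\delta_{\tau_i}$, where $0<\tau_1<\dots<\tau_k$ and all $\alpha_i>0$. Let $\mathbf N=(N_1,\dots,N_k)$ be the component sizes. Call $\tau_i$ and $\tau_{i+1}$ *linked* if $q>1$ throughout $(\tau_i,\tau_{i+1})$. The links divide the atoms into clusters.

Let $\Lambda$ be the lattice of all $h\in\mathbb Z^k$ whose coordinates sum to zero over each cluster. We identify $h\in\Lambda$ with the move $\sum_ih_i\delta_{\tau_i}$ and extend $J$ to the real span of $\Lambda$. Let $\boldsymbol\xi$ be the Gaussian vector in this span with density proportional to $e^{-J/2}$. Finally, let $\Pi_n(h)$ be the posterior probability, given $\mathbf B_n$, of the value $\mathbf N+h$.

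**Theorem 2.** *Suppose that A1 holds for this finite mixture. As random elements of $\ell^1(\mathbb Z^k)$,*

$$\Pi_n\xrightarrow{D}\Pi,\qquad \Pi(h)=\frac{e^{-J(h-\boldsymbol\xi)/2}}{\sum_{h'\in\Lambda}e^{-J(h'-\boldsymbol\xi)/2}}\,\mathbf 1_\Lambda(h).$$

*The largest value of $\Pr(\hat{\mathbf N}=\mathbf N)$ over all estimators $\hat{\mathbf N}(\mathbf B_n)$ converges to*

$$\Pr\{J(\boldsymbol\xi)<J(\boldsymbol\xi-h)\text{ for all }h\in\Lambda\setminus\{0\}\}. \tag{3}$$

*This limit is always positive. It equals one if and only if no two atoms are linked.*

For a finite mixture, the mutual information $I(\mathbf t;\mathbf B_n)$ is at most the entropy of $\mathbf N$, which is $O(\log n)$. Continuous mixing gives a different order. All logarithms are natural.

**Theorem 3.** *Suppose that A1 holds and that the scales are i.i.d. from a distribution on $[a,b]\subset(0,\infty)$ with density bounded away from zero. Let $R>1$ be such that $\Omega\setminus[a,b]$ is conformally equivalent to $\{1<|w|<R\}$. Then*

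$$\lim_{n\to\infty}\frac{I(\mathbf t;\mathbf B_n)}{(\log n)^2}=\frac1{8\log R}.$$

**Remark 1.** By [15], an interval between two atoms on which $q<1$ corresponds to a gap in the limiting spectrum. The number of observations on either side can then also be recovered by exact separation [2]. Theorem 2 adds the converse and the limit law. It also shows that recovery remains exact when the minimum of $q$ between the atoms equals one, although no gap is present.

**Remark 2.** The theorems concern the whole matrix $\mathbf B_n$, or equivalently the eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf B_n$. If $\boldsymbol\Sigma$ is not scalar and only the eigenvalues of $\mathbf B_n$ are kept, the limits in Theorems 2 and 3 remain upper bounds for the recovery probability and the information. We do not claim that they are attained in that case.

## 3. Applications

### 3.1. A mixture with two components

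For $k=2$, the minimum of $q$ on $(\tau_1,\tau_2)$ is $c^*/c$, where

$$c^*=\frac{\{(\alpha_1\tau_1^2)^{1/3}+(\alpha_2\tau_2^2)^{1/3}\}^3}{(\tau_2-\tau_1)^2}.$$

Hence $N_1$ can be recovered with probability tending to one if and only if $c\ge c^*$. For $c<c^*$, the optimal probability tends to $2\Phi(\sqrt J/2)-1$, where $J=J(\delta_{\tau_2}-\delta_{\tau_1})$ and $\Phi$ is the standard normal distribution function.

Models 1–3 of [16] have $(\tau_1,\tau_2)=(0.25,2.25)$ and $\alpha_2=0.3,\ 0.5,\ 0.7$. Their thresholds are approximately $0.85$, $1.18$ and $1.43$. At $p=n$, exact recovery is thus possible in the first model and impossible in the other two.

### 3.2. Detection of a spike under a nonspherical null hypothesis

Transposing the data shows that $P_{\mathbf t}$ also describes, up to scaling, the nonzero sample eigenvalues of $p$ observations from an $n$-variate centered normal distribution with population eigenvalues $t_1,\dots,t_n$. Assume A1–A3. Consider the alternative that one population eigenvalue is $y'$ instead of $y$, where $h=\delta_{y'}-\delta_y$ is a move.

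By Theorem 1 and the Neyman–Pearson lemma, the best level-$\alpha$ test based on the eigenvalues has limiting power

$$\Phi\{\sqrt{J(h)}-\Phi^{-1}(1-\alpha)\}.$$

Polynomial LSSs come arbitrarily close to this power. Under our assumptions, the restriction to LSSs in [7] therefore loses nothing.

For $\tilde H=\delta_1$ and $y=1$, the set $\Omega$ is the disc $|w-1|<c^{-1/2}$. Then (2) gives $J=-\frac12\log\{1-c(y'-1)^2\}$, in agreement with [13].

## 4. Technical details

The letter $C$ denotes constants independent of $n$. Since A3 allows an arbitrary sequence of scale vectors, limits derived under it are uniform over families in $\mathcal K^n$ whose empirical distributions converge uniformly to $\tilde H$.

Call a holomorphic function $\psi$ *real* if $\psi(\bar w)=\overline{\psi(w)}$. Write $\psi[x_1,\dots,x_l]$ for its divided differences, with repeated nodes allowed. Let $\mathcal H$ be the space of real holomorphic functions on $\Omega$ with

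$$\|\psi\|^2=\sum_{l\ge1}\frac2l\int\psi[x_1,\dots,x_l]^2\,d\nu(x_1)\cdots d\nu(x_l)<\infty .$$

By Lemma 3, this is a Hilbert space in which polynomials are dense, and evaluation at $y\in\Omega\cap\mathbb R$ is represented by an element $\kappa_y$. Lemma 5 assigns to each polynomial $\psi$ an LSS $M(\psi)$ with limiting variance $\|\psi\|^2$ and with $\partial_{t_j}\mathbb E_{\mathbf t}M(\psi)=\psi(t_j)+o(1)$.

The next two lemmas show that no statistic has a better ratio of sensitivity to standard deviation in the limit. For a real function $g\in L^2(P_{\mathbf t})$ and distinct indices $i_1,\dots,i_l$, put

$$\mathbf V_j=\mathbf z_j\mathbf z_j^\top-\mathbf I,\qquad \phi(i_1,\dots,i_l)=\frac{\mathbb E_{\mathbf t}\{g(\mathbf B_n)\operatorname{tr}(\mathbf V_{i_1}\cdots\mathbf V_{i_l})\}}{2t_{i_1}\cdots t_{i_l}}.$$

For bounded or polynomial $g$, we have $\phi(j)=\partial_{t_j}\mathbb E_{\mathbf t}g$.

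**Lemma 1.** *For all $p$, $n$ and positive scales, $\phi$ is symmetric in its arguments, so we may write it as a function of a set. For distinct $i,j\notin S$,*

$$(t_i-t_j)\,\phi(S\cup\{i,j\})=\phi(S\cup\{i\})-\phi(S\cup\{j\}). \tag{4}$$

*Moreover,*

$$\sum_{l=1}^n\frac2l\,\frac1{p(p+2)\cdots(p+2l-2)}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}t_{i_1}^2\cdots t_{i_l}^2\,\phi(i_1,\dots,i_l)^2\le\operatorname{Var}_{\mathbf t}g. \tag{5}$$

Inequality (5) is a bound of Bhattacharyya type [5]. Related cycle statistics appear in [4,10], and a cyclic description of trace fluctuations appears in [12]. What we use in addition is that (4) holds for every $g$.

**Lemma 2.** *Suppose that A1–A3 hold. Let $L\supset\mathcal K$ be an open set, symmetric about the real axis, with closure in $\Omega$. For all large $n$ and every $g$ with $\operatorname{Var}_{\mathbf t}g\le1$, there is a real holomorphic function $\psi$ on $L$ with $|\psi|\le C(c,\tilde H,\mathcal K,L)$ and the following property. For each fixed $l$ and all large $n$, uniformly in $g$,*

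$$\max_{i_1,\dots,i_l\ \mathrm{distinct}}\big|\phi(i_1,\dots,i_l)-\psi[t_{i_1},\dots,t_{i_l}]\big|\le e^{-n^{1/4}}. \tag{6}$$

We first deduce the theorems and then prove these two lemmas.

**Proof of Theorem 1.** Enlarge $\mathcal K$ to contain the segments of the moves.

*Approximation of the scores.* The score of $P_{\mathbf t}$ for $t_j$ is

$$\ell_j=\mathbb E_{\mathbf t}\{\operatorname{tr}\mathbf V_j/(2t_j)\mid\mathbf B_n\}.$$

We claim that, if $j=j_n$ and $t_j\to y$, then

$$\limsup_{n\to\infty}\mathbb E_{\mathbf t}\ell_j^2\le\|\kappa_y\|^2. \tag{7}$$

Take $g=\ell_j/(\mathbb E_{\mathbf t}\ell_j^2)^{1/2}$, so that $\phi(j)=(\mathbb E_{\mathbf t}\ell_j^2)^{1/2}$. Apply Lemma 2 to $L=\{q>1+1/m\}$ for all large integers $m$. By Montel's theorem, every subsequence has a further subsequence along which the resulting functions converge locally uniformly, for every $m$.

Each point of $\operatorname{supp}\tilde H$ is approached by arbitrarily many scales. By (6), the limits for different $m$ therefore have the same derivatives at that point. Every component of $L$ meets the support, because $q$ is subharmonic elsewhere. The limits thus define one holomorphic function $\psi$ on $\Omega$.

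Passing to the limit in finitely many terms of (5) gives $\|\psi\|\le1$. Hence $\phi(j)\to\psi(y)\le\|\kappa_y\|$, which proves (7).

Let $\mathsf P_d$ be the orthogonal projection of $\mathcal H$ onto the polynomials of degree less than $d$. Since $y\mapsto\kappa_y$ is continuous,

$$\varepsilon_d=\sup_{y\in\mathcal K}\|\kappa_y-\mathsf P_d\kappa_y\|\to0\qquad(d\to\infty).$$

For a polynomial $\psi$, (7) and Lemma 5 give

$$\limsup_{n\to\infty}\mathbb E_{\mathbf t}\{\ell_j-M(\psi)+\mathbb E_{\mathbf t}M(\psi)\}^2\le\|\kappa_y\|^2-2\psi(y)+\|\psi\|^2=\|\kappa_y-\psi\|^2. \tag{8}$$

*Integration of the scores.* Join $\mathbf t$ to $\mathbf t^h$ linearly, with parameter $u\in[0,1]$. Let $\mathbb E_u$ denote expectation along this path, and let $\lambda_u$ be the likelihood ratio with respect to $P_{\mathbf t}$. It is positive and smooth in $u$, being a quotient of averages of Gaussian densities over the orthogonal group. Define

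$$\psi_u=\mathsf P_d\sum_i(y_i'-y_i)\kappa_{y_i+u(y_i'-y_i)},\qquad X_u=M(\psi_u)-\mathbb E_uM(\psi_u),\qquad Y_u=\int_0^uX_v\,dv.$$

By (8),

$$\sup_u\mathbb E_u|\partial_u\log\lambda_u-X_u|\le C\varepsilon_d+o(1).$$

By Lemma 5,

$$\mathbb E_uM(\psi_u)-\mathbb E_0M(\psi_u)\to\int_0^u\langle\psi_u,\psi_v\rangle\,dv \tag{9}$$

uniformly in $u$. Thus $\limsup_n\mathbb E_0\int_0^1|X_u|\,du\le C$, with $C$ independent of $d$. The event $\mathcal E=\{\int_0^1|X_u|\,du\le K\}$ therefore has $P_{\mathbf t}$-probability at least $1-C/K-o(1)$. Differentiating $e^{-Y_u}\lambda_u$ gives

$$\mathbb E_0\big(\mathbf 1_{\mathcal E}|e^{-Y_1}\lambda_1-1|\big)\le e^K\int_0^1\mathbb E_u|\partial_u\log\lambda_u-X_u|\,du\le Ce^K\varepsilon_d+o(1).$$

Let $n$, $d$ and $K$ tend to infinity in this order. Then $\log\lambda_1-Y_1\to0$ in probability.

With $\kappa_h$ as in Lemma 3, we have $\int_0^1\psi_u\,du=\mathsf P_d\kappa_h$. By (9),

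$$Y_1=M(\mathsf P_d\kappa_h)-\mathbb E_0M(\mathsf P_d\kappa_h)-\tfrac12\|\mathsf P_d\kappa_h\|^2+o(1).$$

Since $\mathsf P_d\kappa_h\to\kappa_h$ and $\|\kappa_h\|^2=J(h)$, both assertions follow from Lemma 5(i). □

**Proof of Theorem 2.** Draw $\mathbf N'$ from the posterior distribution, independently of $\mathbf N$ given $\mathbf B_n$. Then $(\mathbf N',\mathbf B_n)$ has the same law as $(\mathbf N,\mathbf B_n)$, and $\mathbb E\Pi_n(h)=\Pr(\mathbf N'-\mathbf N=h)$. Apply Lemma 5(iii) to both pairs. For every real polynomial $\Psi$ and every $x>0$,

$$\limsup_{n\to\infty}\Pr\left\{\Big|\sum_i(N_i'-N_i)\Psi(\tau_i)\Big|\ge x\right\}\le\frac{8\|\Psi'\|^2}{x^2}. \tag{10}$$

Taking the Lagrange basis polynomials shows that $\mathbf N'-\mathbf N$ is tight.

Suppose that $q(x_0)\le1$ at a point $x_0$ between two atoms. Then $q(x_0+\mathrm is)<1$ for $s>0$. With the functions $e_w$ of (16), put

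$$\psi_\varepsilon=\frac1{2\pi\log(1/\varepsilon)}\int_{\varepsilon^2}^{\varepsilon}e_{x_0+\mathrm is}\,\frac{ds}s.$$

On the real line, $\psi_\varepsilon$ is an average of Cauchy densities that concentrate at $x_0$. Its distribution function tends to $\mathbf 1(x>x_0)$ at each atom as $\varepsilon\to0$. By (17),

$$\|\psi_\varepsilon\|^2\le\frac C{\log^2(1/\varepsilon)}\int_{\varepsilon^2}^\varepsilon\int_{\varepsilon^2}^\varepsilon\log\left|\frac{s+s'}{s-s'}\right|\frac{ds\,ds'}{ss'}\le\frac C{\log(1/\varepsilon)}.$$

By Runge's theorem, $\psi_\varepsilon$ is a uniform limit of real polynomials near $\overline\Omega\cup[\tau_1,\tau_k]$. By (15), they also converge in $\mathcal H$. Take a primitive of such a polynomial and add a small Lagrange interpolation polynomial. This gives $\Psi$ with $\Psi(\tau_i)=\mathbf 1(\tau_i>x_0)$ for all $i$ and with $\|\Psi'\|$ arbitrarily small. Now (10) with $x=1$ shows that $\Pr(\mathbf N'-\mathbf N\in\Lambda)\to1$.

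Consequently, for large $n$, all but an arbitrarily small part of the expected mass of $\Pi_n$ lies in a fixed finite subset of $\Lambda$. For fixed $h\in\Lambda$, the ratio of the multinomial probabilities of $\mathbf N+h$ and $\mathbf N$ tends to one in probability. Theorem 1, applied conditionally on the scales, gives

$$\Pi_n(h)/\Pi_n(0)\xrightarrow{D}e^{\Delta(h)-J(h)/2}$$

jointly in $h$. We may write $\Delta(h)=J(h,\boldsymbol\xi)$, using the bilinear form of $J$. This proves the convergence in $\ell^1$.

The posterior mode is an optimal estimator. Almost surely, $\Pi$ has a unique mode, which is the point of $\Lambda$ nearest to $\boldsymbol\xi$ in the norm $\sqrt J$. This gives (3). If $\Lambda\ne\{0\}$, then (3) is the Gaussian measure of a bounded neighborhood of zero, so it lies strictly between zero and one. □

**Proof of Theorem 3.** The function $q$ is strictly decreasing in $|\Im w|$ and strictly monotone on each component of $\mathbb R\setminus[a,b]$. Its gradient does not vanish on $\{q=1\}$, so $\Omega$ is bounded by an analytic Jordan curve.

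Let $E_\rho$ be the interior of the ellipse $\{(w+w^{-1})/2:|w|=\rho\}$. By symmetry, each of the pairs $(\Omega,[a,b])$ and $(E_R,[-1,1])$ is conformally equivalent to the unit disc with a centered real segment. The two ring domains have the same modulus, so the segments coincide. We obtain a real conformal map $\chi:\Omega\to E_R$ taking $[a,b]$ onto $[-1,1]$. It extends across $\partial\Omega$ by reflection.

The variables $s_j=\chi(t_j)$ have a law $\mu$ with density bounded below on $[-1,1]$. Let $T_l$ be the Chebyshev polynomials, and put

$$\theta_l(\mathbf t)=\sum_{j=1}^nT_l(s_j),\qquad \mathbf T=(T_1,\dots,T_d)^\top,$$

where $d$ has order $\log n$ and is specified below. A polynomial of degree $d$ on $[-1,1]$ has supremum norm at most $Cd$ times its $L^2$ norm. Together with the Legendre expansion, this gives

$$\operatorname{Cov}_\mu(\mathbf T)\succeq\frac{\mathbf I}{Cd^2},\qquad \mathbf G:=\int(1-s^2)\mathbf T'(s)\mathbf T'(s)^\top d\mu(s)\succeq\frac{\mathbf I}{Cd^2}. \tag{11}$$

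*Lower bound.* Let $\mathbf t'$ be a draw from the posterior distribution of the scales, and put

$$D(w)=\sum_j\frac1{w-t_j}-\sum_j\frac1{w-t_j'}.$$

We use the following observation twice. Suppose that random holomorphic functions on a domain are locally bounded by $Cn$ and are at most $n^{o_P(1)}$ in modulus at almost every point. Then the latter bound holds locally uniformly. This follows from dominated convergence and the area mean value inequality for $\log^+|\cdot|$.

Let $m_{\mathbf t}$ be as in Lemma 4. Applying that lemma to both $(\mathbf t,\mathbf B_n)$ and $(\mathbf t',\mathbf B_n)$, and then using the observation, gives

$$|m_{\mathbf t}-m_{\mathbf t'}|\le n^{-1+o_P(1)}$$

locally uniformly on $\mathbb C^+$. The function $-1/(c_nm_{\mathbf t})$ is the inverse of

$$z_{\mathbf t}(w)=(c_n-1)w+\frac{w^2}n\sum_j\frac1{w-t_j}.$$

Fix $w\in\mathbb C^+\setminus\overline\Omega$. The imaginary part of $z_{\mathbf t}(w)$ tends to $c\,\Im w\,(1-q(w))>0$. Hence $z_{\mathbf t}(w)=z_{\mathbf t'}(w')$ for some $w'$ with $|w'-w|\le n^{-1+o_P(1)}$. It follows that $|D(w)|\le n^{o_P(1)}$. By conjugation and the observation, this holds locally uniformly outside $\overline\Omega$.

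Fix $\rho>R$ and $\varepsilon>0$. Choose a contour around $\overline\Omega$ whose image under $\chi$ lies in $E_\rho$. On it, $|T_l\circ\chi|\le\rho^l$. Integrating $(T_l\circ\chi)D$ over this contour shows that, with probability tending to one,

$$|\theta_l(\mathbf t)-\theta_l(\mathbf t')|\le\delta_l:=n^\varepsilon\rho^l,\qquad 1\le l\le d:=\left\lfloor\frac{\log n}{2\log\rho}\right\rfloor. \tag{12}$$

If $\mathbf t$ and $\mathbf t'$ were independent, Esseen's concentration inequality would bound the probability of (12) by

$$C^d\prod_{l\le d}\delta_l\int_{\{|v_l|\le1/\delta_l,\ l\le d\}}\big|\mathbb E_\mu e^{\mathrm i\mathbf v^\top\mathbf T}\big|^{2n}d\mathbf v\le\prod_{l\le d}\frac{Cd\,\delta_l}{\sqrt n}.$$

Here we used (11), the bound $\sum_l|v_l|=o(1)$, and $\cos x\le1-x^2/4$ for $|x|\le1$. Apply the data processing inequality to the indicator of (12). It gives

$$I(\mathbf t;\mathbf B_n)\ge I(\mathbf t;\mathbf t')\ge(1-o(1))\sum_{l\le d}\log\frac{\sqrt n}{Cd\,\delta_l}-\log2=\frac{1-4\varepsilon-o(1)}{8\log\rho}(\log n)^2.$$

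Let $\varepsilon\downarrow0$ and $\rho\downarrow R$.

*A bound in total variation.* Now fix $1<\rho<R$, and put $d=\lceil4\log n/\log\rho\rceil$ and $\delta=n^{-1/2}\log n$. Let $\mathcal G$ consist of the vectors in $[a,b]^n$ whose empirical distribution functions are uniformly within $\delta$ of that of $\tilde H$. We claim that, for $\mathbf t,\mathbf t'\in\mathcal G$,

$$\|P_{\mathbf t}-P_{\mathbf t'}\|_{\mathrm{TV}}\le C\sum_{l\le d}\rho^{-l}|\theta_l(\mathbf t)-\theta_l(\mathbf t')|+Cn^{-2}. \tag{13}$$

We construct a path along which $\theta_1,\dots,\theta_d$ change linearly. Sort both vectors. Then $s_j$ and $s_j'$ are within $C\delta$ of the corresponding quantile of $\mu$. For $u\in[0,1]$ and $\mathbf v\in\mathbb R^d$ with $\|\mathbf v\|\le n^{-1/4}$, put

$$\bar s_j=(1-u)s_j+us_j',\qquad s_j(u,\mathbf v)=\bar s_j+(1-\bar s_j^2)\,\mathbf v^\top\mathbf T'(\bar s_j)\in[-1,1],$$

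$$\mathbf F(u,\mathbf v)=\frac1n\sum_j\big\{\mathbf T(s_j(u,\mathbf v))-(1-u)\mathbf T(s_j)-u\mathbf T(s_j')\big\}.$$

Markov's inequality for derivatives of polynomials gives

$$\|\mathbf F(u,\mathbf 0)\|+\|\partial_u\mathbf F\|\le d^C\delta,\qquad \|\partial_{\mathbf v}\mathbf F-\mathbf G\|\le d^Cn^{-1/4}.$$

By (11), the map $\mathbf v\mapsto\mathbf v-\mathbf G^{-1}\mathbf F(u,\mathbf v)$ is a contraction of the ball for large $n$. Its fixed point $\mathbf v(u)$ vanishes at $u=0$ and $u=1$. By the implicit function theorem, it is smooth, with $\|\dot{\mathbf v}\|\le d^C\delta$.

The path $t_j(u)=\chi^{-1}(s_j(u,\mathbf v(u)))$ therefore joins $\mathbf t$ to $\mathbf t'$, and its empirical distributions converge uniformly to $\tilde H$. Along it, $|\dot t_j|\le C$, and

$$\dot\theta_l=\theta_l(\mathbf t')-\theta_l(\mathbf t)\quad(l\le d),\qquad |\dot\theta_l|\le nl^2\quad(l>d).$$

Let $g$ be an indicator. At each point of the path, apply Lemma 2 with $L=\chi^{-1}(E_\rho)$. A primitive of the resulting $\psi$ is bounded on $L$, so it has an expansion $\sum_la_lT_l\circ\chi$ with $|a_l|\le C\rho^{-l}$. Thus

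$$\frac d{du}\mathbb E_{\mathbf t(u)}g=\sum_j\dot t_j\,\phi(j)=\sum_{l\ge1}a_l\dot\theta_l+O(ne^{-n^{1/4}}).$$

The terms with $l>d$ contribute $O(n^{-2})$. Integrating in $u$ proves (13).

*Upper bound.* Suppose that $Q$ takes at most $K$ values and that the conditional laws of $\mathbf B_n$ given $Q$ are pairwise within $\varepsilon$ in total variation. Then

$$I(Q;\mathbf B_n)\le\log2+2\varepsilon\log K.$$

Indeed, the density of the law given $Q=i$ with respect to the marginal law is at most $1/\Pr(Q=i)$. It exceeds $2$ on a set of conditional probability at most $2\varepsilon$.

We round the scales in three stages.

- $Q_1$ rounds each $\theta_l$, $l\le d$, to a grid of mesh $\rho^l/d^2$.
- $Q_2$ rounds each $\theta_l$, $l\le d$, to a grid of mesh $n^{-2}$.
- $Q_3$ rounds each $t_j$ to a grid of mesh $n^{-1}$.

Outside $\mathcal G$, let $Q_1$ and $Q_2$ take one additional value. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Pr(\mathbf t\notin\mathcal G)\le2e^{-2\log^2n}$.

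On $\mathcal G$, we have $|\theta_l-\mathbb E\theta_l|\le2ln\delta$, because $T_l$ has total variation $2l$. The entropy of $Q_1$ is therefore at most

$$\sum_{l\le d}\log^+(\sqrt n\,\rho^{-l})+O(d\log d)=\frac{1+o(1)}{8\log\rho}(\log n)^2.$$

The numbers of values of $Q_2$ and $Q_3$ have logarithms $O(\log^2n)$ and $O(n\log n)$. By (13), total variation distances are $O(1/d)$ within a cell of $Q_1$ in $\mathcal G$, and $O(n^{-2})$ within a cell of $Q_2$ in $\mathcal G$. Hence

$$I(Q_2;\mathbf B_n\mid Q_1)=O(\log n),\qquad I(Q_3;\mathbf B_n\mid Q_1,Q_2)=O(1).$$

Within a cell of $Q_3$, the Kullback–Leibler divergence between the laws of the full data is at most $Cp\sum_j(t_j-t_j')^2=O(1)$. Thus $I(\mathbf t;\mathbf B_n\mid Q_1,Q_2,Q_3)=O(1)$. Apply the chain rule and let $\rho\uparrow R$. □

**Proof of Lemma 1.** By approximation in $L^2$, we may assume that $g$ is bounded. Put $\mathbf y_j=\sqrt{t_j}\,\mathbf z_j$ and $\mathbf U_j=\mathbf V_j/t_j$. Fix all observations other than $\mathbf y_i$ and $\mathbf y_j$, and let $\varrho$ be the joint density of these two. Writing $\partial_{i\alpha}=\partial/\partial y_{i\alpha}$, we have $\partial_{i\alpha}\partial_{i\beta}\varrho=(\mathbf U_i)_{\alpha\beta}\,\varrho$.

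The operator

$$\mathcal R=\sum_\gamma(y_{i\gamma}\partial_{j\gamma}-y_{j\gamma}\partial_{i\gamma})$$

generates rotations that preserve both Lebesgue measure and $\mathbf y_i\mathbf y_i^\top+\mathbf y_j\mathbf y_j^\top$. Hence $\int g\,\mathcal RF=0$ for every Schwartz function $F$. Direct differentiation gives

$$\mathcal R\varrho=(t_j-t_i)\sum_\gamma\partial_{i\gamma}\partial_{j\gamma}\varrho,\qquad \partial_{i\alpha}\partial_{j\beta}\mathcal R=\mathcal R\,\partial_{i\alpha}\partial_{j\beta}+\partial_{j\alpha}\partial_{j\beta}-\partial_{i\alpha}\partial_{i\beta}.$$

Apply the second identity to $\varrho$ and integrate against $g$. Conditionally on the other observations, this yields

$$(t_i-t_j)\,\mathbb E(g\,\mathbf U_i\mathbf U_j)=\mathbb E\{g\,(\mathbf U_i-\mathbf U_j)\}.$$

Multiply by a product of other matrices $\mathbf U_s$, and take the trace and the expectation. This gives (4) for ordered tuples beginning with $i,j$. When the scales are distinct, induction identifies $\phi(i_1,\dots,i_l)$ with the divided difference of the values $\phi(i)$ at the nodes $t_i$. It is therefore symmetric. Symmetry with ties follows by continuity in $\mathbf t$.

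For $|S|=l$, let $W_S$ be the average of $\operatorname{tr}(\mathbf V_{i_1}\cdots\mathbf V_{i_l})$ over the $l!$ orderings of $S$. These variables are centered and mutually orthogonal, and

$$\mathbb E(gW_S)=2\phi(S)\prod_{i\in S}t_i.$$

It remains to bound $\mathbb EW_S^2$. We use

$$\mathbb E\{(\mathbf V_i)_{\alpha\beta}(\mathbf V_i)_{\gamma\delta}\}=\delta_{\alpha\gamma}\delta_{\beta\delta}+\delta_{\alpha\delta}\delta_{\beta\gamma}.$$

Each $\mathbf V_i$ has two index positions. An ordering of $S$, with a choice of which factors to transpose, determines through the trace a perfect matching of the $2l$ positions. A matching arises from at most $2l$ such choices, since the starting position determines the rest.

By symmetry, we may fix the ordering in one copy of $W_S$. Let $\mathfrak m$ be its matching. Each choice in the other copy, with matching $\mathfrak m'$, contributes $p^{\#(\mathfrak m,\mathfrak m')}$, where $\#$ counts the loops in the union of the two matchings. By Wick's formula, the sum of these powers over all matchings $\mathfrak m'$ is $\mathbb E\|\mathbf z_1\|^{2l}$. Therefore

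$$\mathbb EW_S^2\le\frac{2l}{l!}\,p(p+2)\cdots(p+2l-2).$$

Bessel's inequality now gives (5). □

**Proof of Lemma 2.** For $S=\{i_1,\dots,i_m\}$, define the Newton polynomial

$$N_S(w)=\sum_{l=1}^m\phi(i_1,\dots,i_l)\prod_{s<l}(w-t_{i_s}).$$

By (4), it is unchanged by adjacent transpositions, so it depends only on $S$. Listing a subset $S_0$ first shows that the divided difference of $N_S$ at the nodes of $S_0$ is $\phi(S_0)$. We average these polynomials over random sets $S$.

*Choice of the nodes.* For $w_0\in\Omega$, choose $\varepsilon>0$ with $\int(|w_0-x|^2+\varepsilon)^{-1}d\nu(x)>1$. Define probability weights

$$\omega_j=\frac1Z\,\frac{t_j^2}{|w_0-t_j|^2+\varepsilon},\qquad 1\le j\le n,$$

where $Z$ is the normalizing constant. Then $Z/p$ has a limit greater than one, and $\omega_j\le C/n$. On a small disc $O$ about $w_0$, we have $|w-t_j|^2\le|w_0-t_j|^2+\varepsilon$ for all $j$. Hence, for some $\beta<1$ and all large $n$,

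$$p\sum_j\frac{\omega_j^2|w-t_j|^2}{t_j^2}\le\frac pZ\le\beta^2\quad(w\in O),\qquad p\sum_j\frac{\omega_j^2}{t_j^2}\le C.$$

Cover $\overline L$ by finitely many such discs, with a common $\beta$. Put $m=\lfloor n^{1/3}\rfloor$. For each disc $O$, draw $m$ indices independently according to its weights. Condition on the event that all indices drawn, over all discs, are distinct. This event has probability tending to one. Let $S_O$ be the set drawn for $O$, and let $\mathbb E^*$ denote expectation over this selection.

*Local approximations.* Consider $l\le2m$ of the selected indices, all drawn for discs containing $w$. The Cauchy–Schwarz inequality and (5) give

$$\mathbb E^*\left\{|\phi(i_1,\dots,i_l)|\prod_{s<l}|w-t_{i_s}|\right\}\le C\sqrt l\,\beta^l. \tag{14}$$

Here the conditioning costs at most a factor $2$, and $p(p+2)\cdots(p+2l-2)\le2p^l$.

Thus the polynomial $\psi_O=\mathbb E^*N_{S_O}$ is bounded by $C$ on $O$. Comparing $N_{S_O}$ and $N_{S_{O'}}$ with $N_{S_O\cup S_{O'}}$, we also obtain

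$$|\psi_O-\psi_{O'}|\le\eta:=C\sqrt m\,\beta^m\qquad\text{on }O\cap O'.$$

Next fix a set $S_0$ of size $l$, where $l$ does not grow with $n$. The difference $N_{S_O\cup S_0}-N_{S_O}$ consists of at most $l$ Newton terms. On $O$, each is bounded by

$$C_l\,|\phi(S_O\cup S_1)|\prod_{i\in S_O}|w-t_i|$$

for some $S_1\subset S_0$ disjoint from $S_O$. Use Cauchy–Schwarz again, keeping in (5) only the tuples that end with the elements of $S_1$. Summing over $S_1$ gives

$$|\mathbb E^*N_{S_O\cup S_0}-\psi_O|\le C_l\,n^{l/2}\eta\qquad\text{on }O.$$

*Gluing.* Take smooth functions $\vartheta_O$, supported in the discs, whose sum is one near $\overline L$. Put $\psi^0=\sum_O\vartheta_O\psi_O$. The bound on overlaps gives $|\bar\partial\psi^0|\le C\eta$ on $L$. Hence

$$\psi(w)=\psi^0(w)-\frac1\pi\int_L\frac{\bar\partial\psi^0(v)}{w-v}\,d^2v$$

is holomorphic and bounded on $L$, and $|\psi-\psi_O|\le C\eta$ on $O\cap L$.

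Choose $\delta>0$ such that every closed disc of radius $2\delta$ centered in $\mathcal K$ lies in some $O\cap L$. Suppose first that the nodes of $S_0$ have diameter at most $\delta$. Cauchy's formula, applied to $\mathbb E^*N_{S_O\cup S_0}-\psi$, bounds the error in (6) by $C_ln^{l/2}\eta$. Otherwise two nodes are more than $\delta$ apart, and the same bound follows from (4) by induction on $l$.

This bound is less than $e^{-n^{1/4}}$ for large $n$. Finally, replace $\psi(w)$ by $\{\psi(w)+\overline{\psi(\bar w)}\}/2$ to make it real. □

## Appendix

This appendix contains the facts about $\mathcal H$ and polynomial LSSs used in Section 4. Put

$$\zeta(w)=w+\int\frac{d\nu(x)}{w-x},\qquad A(w,w')=\int\frac{d\nu(x)}{(w-x)(w'-x)}=1-\frac{\zeta(w)-\zeta(w')}{w-w'}.$$

**Lemma 3.** *Under A2, $\mathcal H$ is a Hilbert space in which real polynomials are dense. Evaluation at $y\in\Omega\cap\mathbb R$ is represented by an element $\kappa_y$ that depends continuously on $y$. For a move $h=\sum_i(\delta_{y_i'}-\delta_{y_i})$, the element $\kappa_h=\sum_i\int_{y_i}^{y_i'}\kappa_y\,dy$ satisfies $\|\kappa_h\|^2=J(h)$, and $\kappa_h\ne0$ if $h\ne0$.*

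**Proof.** The function $q$ is strictly decreasing in $|\Im w|$ and strictly convex on real intervals outside the support of $\nu$. Hence $\overline\Omega=\{q\ge1\}$, its complement is connected, and $\{q=1\}$ has zero area. Put $U=\mathbb C^+\setminus\overline\Omega$ and $\Omega^+=\Omega\cap\mathbb C^+$.

The divided difference of $1/(w-x)$ is $\prod_i(w-x_i)^{-1}$, whose norm in $L^2(\nu^{\otimes l})$ is $q(w)^{l/2}$. Let $\psi$ be holomorphic on and inside a contour system $\Gamma$ surrounding $\overline\Omega$. Cauchy's formula gives

$$\|\psi\|\le C_\Gamma\sup_\Gamma|\psi|. \tag{15}$$

For $w\in U$, define

$$e_w(x)=\frac{\mathrm i}{w-x}-\frac{\mathrm i}{\bar w-x}. \tag{16}$$

On the real axis, $e_w(x)=2\Im w/|w-x|^2=2\,\partial_x\arg(w-x)$. By Runge's theorem, every real function holomorphic near $\overline\Omega$ is a uniform limit of real polynomials near $\overline\Omega$. It is also such a limit of real linear combinations of the $e_w$. Indeed, for large $r$, the sine coefficients of $\vartheta\mapsto e_{re^{\mathrm i\vartheta}}$ are nonzero multiples of the monomials.

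Let $G(w,w')=\log|(w-\bar w')/(w-w')|$ be the Green function of $\mathbb C^+$. Note that $\Im\zeta(w)=\Im w\,(1-q(w))$. Summing the logarithmic series in the definition of the norm gives

$$\langle e_w,e_{w'}\rangle=4\log\left|\frac{1-A(w,w')}{1-A(w,\bar w')}\right|=4\{G(w,w')-G(\zeta(w),\zeta(w'))\}\le4G(w,w'). \tag{17}$$

Put $u_w=G(\cdot,w)-\mathbf 1_U\,G(\zeta(\cdot),\zeta(w))$. This function is continuous across $\partial\Omega$, where $\zeta$ is real. It vanishes on $\mathbb R$, belongs to $\mathcal D$, and is harmonic in $U$. Green's formula gives

$$\int_{\mathbb C^+}\nabla u_w\cdot\nabla u_{w'}=2\pi u_{w'}(w).$$

By (17), $e_w\mapsto u_w$ therefore extends to an isometry from the closed span of the $e_w$ into $\mathcal D$. For real $\psi$ holomorphic near $\overline\Omega$, approximation shows that its image $u$ satisfies

$$u(x+\mathrm iy)=\int_0^y\Re\psi(x+\mathrm is)\,ds\quad\text{on }\Omega^+,\qquad u(w)=\tfrac14\langle\psi,e_w\rangle\quad\text{on }U. \tag{18}$$

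Now take any $\psi\in\mathcal H$. For $\lambda<1$ close to one, apply this construction to $\lambda\nu$. The corresponding closed domain $\{\lambda q\ge1\}$ lies in $\Omega$, and the corresponding norm of $\psi$ is at most $\|\psi\|$. A weak limit as $\lambda\uparrow1$ gives $u\in\mathcal D$ satisfying (18), with $\|u\|_{\mathcal D}\le\|\psi\|$.

Since $|\nabla u|=|\psi|$ on $\Omega^+$, we obtain $\pi^{-1}\int_\Omega|\psi|^2\le\|\psi\|^2$. Convergence in $\mathcal H$ thus implies locally uniform convergence. Completeness follows from Fatou's lemma, and the assertions about $\kappa_y$ follow from Cauchy's estimates.

Any $v\in\mathcal D$ that vanishes on $U$ is a limit of functions with compact support in $\Omega^+$. To see this, cut $v$ off near the real axis using Hardy's inequality, and then translate it slightly downward. Such a $v$ is therefore orthogonal to every element of $\mathcal D$ that is harmonic in $\Omega^+$.

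Suppose that $\psi$ is orthogonal to all $e_w$. By (18), $u$ vanishes on $U$ and is harmonic in $\Omega^+$. Hence $u=0$ and $\psi=0$. The span of the $e_w$ is thus dense, and so are the polynomials, by (15).

Finally, the image of $\kappa_h$ equals $\frac12\int\arg(w-x)\,dh(x)$ on $U$ and is harmonic in $\Omega^+$. By the orthogonality just proved, twice this image is the minimizer in (2). Hence $\|\kappa_h\|^2=J(h)$. For polynomials $\Psi$, we have $\langle\kappa_h,\Psi'\rangle=\int\Psi\,dh$. So $\kappa_h$ depends only on $h$ and vanishes only if $h=0$. □

The next statement is Theorem 1.1 of [3], applied to the transposed data and written in the variable $w=-1/(cm)$, where $m$ is the limiting Stieltjes transform. Put $z(w)=\int x\,d\tilde H(x)+c\,\zeta(w)$.

**Lemma 4 ([3]).** *Suppose that A1–A3 hold. Let $F_{\mathbf t}$ be the distribution whose Stieltjes transform $m_{\mathbf t}(z)$ is the unique solution in $\mathbb C^+$ of*

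$$z=-\frac1m+\int\frac{x\,d\tilde H_n(x)}{1+c_nxm}.$$

*For finitely many functions $f$ analytic near the real axis, the variables $\operatorname{tr}f(\mathbf B_n)-p\int f\,dF_{\mathbf t}$ converge jointly to a Gaussian vector. For polynomials $f_1,f_2$, the limiting covariance is*

$$-\frac1{2\pi^2}\oint\oint\frac{f_1(z(w))\,f_2(z(w'))}{(w-w')^2}\,dw\,dw',$$

*where the contours are two large disjoint circles centered at zero.*

For a real polynomial $f$, define

$$\psi_f(x)=\frac1{2\pi\mathrm i}\oint\frac{(f\circ z)'(w)}{w-x}\,dw.$$

This is the polynomial part of $(f\circ z)'$ at infinity, and its degree is $\deg f-1$. Every real polynomial $\psi$ thus equals $\psi_f$ for a unique $f$ with $f(0)=0$. We put $M(\psi)=\operatorname{tr}f(\mathbf B_n)$.

**Lemma 5.** *Suppose that A1–A3 hold.*

*(i) The variables $M(\psi)-\mathbb E_{\mathbf t}M(\psi)$ converge jointly, with their second moments, to centered Gaussian variables whose covariance is the inner product of $\mathcal H$.*

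*(ii) For each real polynomial $\psi$, we have $\max_j|\partial_{t_j}\mathbb E_{\mathbf t}M(\psi)-\psi(t_j)|\to0$.*

*(iii) For each real polynomial $\Psi$, there is a statistic $\hat\Psi(\mathbf B_n)$, not depending on $\mathbf t$, such that*

$$\hat\Psi-\sum_j\Psi(t_j)\xrightarrow{D}N(0,\|\Psi'\|^2).$$

**Proof.** (i) The Gaussian Poincaré inequality in $L^4$ shows that centered polynomial LSSs have bounded fourth moments. It therefore suffices to identify the covariance in Lemma 4. Subtract from its kernel the term $\zeta'(w)\zeta'(w')/\{\zeta(w)-\zeta(w')\}^2$, whose contribution vanishes by Cauchy's theorem. The kernel becomes $-\partial_w\partial_{w'}\log\{1-A(w,w')\}$. Integrating by parts in both variables and expanding the logarithm gives $\langle\psi_{f_1},\psi_{f_2}\rangle$.

(ii) The derivative equals $n^{-1}\mathbb E_{\mathbf t}\,\mathbf z_j^\top f'(\mathbf B_n)\mathbf z_j$. Let $\mathbf B_{(j)}$ be the matrix with observation $j$ omitted. The quadratic form is a polynomial in $t_j$ and the variables $n^{-1}\mathbf z_j^\top\mathbf B_{(j)}^l\mathbf z_j$. These converge in every $L^r$, uniformly in $j$, to $c$ times the moments of the limiting spectrum. By the Sherman–Morrison formula, the Laurent coefficients at infinity of $n^{-1}\mathbf z_j^\top(z\mathbf I-\mathbf B_n)^{-1}\mathbf z_j$ are therefore asymptotically those of

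$$\frac{-cm(z)}{1+ct_jm(z)}=\frac1{w-t_j}.$$

Integrating against $f'(z)\,dz/(2\pi\mathrm i)$ gives $\psi_f(t_j)$.

(iii) We use the moment method, as in [1,16]. Put $\gamma_l=n^{-1}\sum_jt_j^l$. By Wick's formula, $n^{-1}\mathbb E_{\mathbf t}\operatorname{tr}\mathbf B_n^l$ is a polynomial in $\gamma_1,\dots,\gamma_l$ with convergent coefficients. The variable $\gamma_l$ appears linearly, with coefficient tending to $c^l$.

Solve this triangular system with the observed traces in place of their expectations, and call the solution $(\hat\gamma_l)$. By the delta method, $n(\hat\gamma_l-\gamma_l)$ equals a centered polynomial LSS plus $o_P(1)$. The coefficients of this LSS form a row of the inverse of the limiting Jacobian. By (ii) and the chain rule, it is $M(lx^{l-1})-\mathbb E_{\mathbf t}M(lx^{l-1})$. The assertion follows from (i) by taking linear combinations. □
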